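# Greedy posterior approximation at the optimal rate with one score evaluation per particle

Claude

*Autonomous unpublished manuscript*

## Abstract

The MMD-FW method of Futami, Cui, Sato and Sugiyama approximates a posterior by adding one particle at a time. For infinite-dimensional kernels its guarantee is $O(N^{-1/2})$ in maximum mean discrepancy (MMD), and it presupposes an optimization oracle that depends on the unknown kernel mean of the posterior. We give a greedy method that needs no such oracle and converges faster. Each particle is an approximate local maximum of an explicit function and costs one evaluation of the score. The weights are nonnegative and sum to one. For sufficiently smooth dissipative posteriors on $\mathbb R^d$, the MMD is $O(N^{-\beta/d})$ for a Matérn kernel of Sobolev order $\beta>d/2$. No $N$-point rule has a better order, even with full knowledge of the posterior. For analytic scores and the RBF kernel, the MMD decays at a stretched exponential rate.

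## 1 Introduction

A posterior density $p$ on $\mathbb R^d$ is usually known only up to a constant, but its score $s=\nabla\log p$ can be evaluated. Particle methods such as Stein variational gradient descent (SVGD) [2] and Stein points (SP) [3] use the score to construct $\hat p_N=\sum_{i=1}^Nw_i\delta_{x_i}$. They then replace $Z_{f,p}=\int f\,dp$ by $Z_{f,\hat p_N}$. Every score evaluation requires a pass through the data, so the number of evaluations matters as well as the number of particles.

Futami et al. [1] proposed to minimize the MMD by the Frank–Wolfe algorithm (MMD-FW). Their main theorem gives the rate $N^{-1/2}$ in an infinite-dimensional reproducing kernel Hilbert space (RKHS), and a linear rate in finite dimensions under an interior point condition. It assumes that every step solves, up to a fixed factor, a global optimization problem involving the kernel mean of $p$. That mean is itself a posterior expectation, and the implemented steps are not proved to meet the assumption.

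Faster rates have since been obtained with other resources. Greedy quadrature attains optimal Sobolev rates given the kernel mean, a global oracle and signed weights [5, 6]. Stein kernel interpolation attains them on a compact manifold given a space-filling design, again with signed weights [7]. Stein kernel thinning reaches Stein discrepancy $\tilde O(1/N)$ from $N^2$ input points [8].

We obtain optimal rates on $\mathbb R^d$ from the scores at the $N$ particles alone, by changing both the selection step and the weights of MMD-FW. The contributions are as follows.

1. We replace the global oracle by a local search. The maximum principle shows that the search produces a useful particle whatever the score at that particle turns out to be.
2. We prove the MMD rate $N^{-\beta/d}$ for Matérn kernels, with a matching lower bound, and a stretched exponential rate for the RBF kernel (Theorems 3 and 4). The bounds contain no oracle accuracy or step size parameter.
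3. We show that some smoothness of the score is necessary for such rates. If the oracle of [1] and the kernel mean are granted, our weight rule applies to every bounded kernel and every target (Theorem 5).

## 2 Preliminary

### 2.1 MMD and MMD-FW

For a kernel $k$ with RKHS $\mathcal H$, let $\mu_p=\int k(x,\cdot)\,dp(x)$ and
$$
\mathrm{MMD}_k(\hat p_N)=\|\mu_p-\mu_{\hat p_N}\|_{\mathcal H}=\sup_{\|f\|_{\mathcal H}\le1}|Z_{f,p}-Z_{f,\hat p_N}|.
$$
With $r_n=\mu_p-\mu_{\hat p_n}$, the approximate linear minimization oracle (LMO) of [1] returns a point satisfying
$$
r_n(x_{n+1})\ge\delta\sup_xr_n(x),\qquad 0<\delta\le1. \tag{1}
$$
Theorem 2 of [1] bounds the MMD by $O(N^{-1/2})$. In finite dimensions it gives $\sqrt2\,r\exp(-\delta_{BQ}\delta^2R^2N/2r^2)$. Here $r$ is the diameter of the marginal polytope, $R$ is the radius of a ball about $\mu_p$ inside it, and $\delta_{BQ}$ measures the error in the weights. For the RBF kernel, $R=0$ [4].

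### 2.2 Second-order Stein discrepancy

Let $Lu=\Delta u+s\cdot\nabla u$. Let $G$ be a second kernel whose RKHS $\mathcal G$ consists of $C^2$ functions, with bounded point evaluations of derivatives up to order two. The functional $g\mapsto Lg(x)$ is represented by
$$
\xi_x=\Delta_xG(x,\cdot)+s(x)\cdot\nabla_xG(x,\cdot).
$$
The associated kernel Stein discrepancy, as in [7], is
$$
\mathrm{KSD}(\hat p_N)=\Big\|\sum_iw_i\xi_{x_i}\Big\|_{\mathcal G}=\sup_{\|g\|_{\mathcal G}\le1}\Big|\int Lg\,d\hat p_N\Big|.
$$

### 2.3 Conditions on the posterior

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $H^t$ be the Sobolev space on $\mathbb R^d$. For $t>d/2$, its reproducing kernel is the Matérn kernel $M_t$. Let $\mathcal C^t=B^t_{\infty,\infty}$ be the Hölder–Zygmund space, which is the usual Hölder space for noninteger $t>0$.

The density $p$ is positive and $C^1$. For constants $\Lambda,q\ge1$ we use the following conditions.

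- **(D)** $x\cdot s(x)\le\Lambda-|x|^2/\Lambda$ and $|s(x)|\le\Lambda\langle x\rangle^q$.
- **(S$_\alpha$)** $\|\langle x\rangle^{-q}s\|_{\mathcal C^\alpha}\le\Lambda$.
- **(A)** $|\partial^\gamma s(x)|\le\Lambda^{|\gamma|+1}\gamma!\,\langle x\rangle^q$ for every multi-index $\gamma$.

Log-concavity is not required. All three conditions hold, for every $\alpha$ and a suitable $\Lambda$, for logistic regression with a fixed Gaussian prior and for finite Gaussian mixtures with a common covariance. In both cases the score is a negative definite linear map plus a function that is bounded and holomorphic in a tube about $\mathbb R^d$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d,q,\Lambda$ and the smoothness orders.

## 3 Proposed methods

### 3.1 MMD reduction by the maximum principle (MMD-MP)

At a local maximum $x$ of a $C^2$ function $u$ we have $\nabla u(x)=0$ and $\Delta u(x)\le0$. Hence $Lu(x)\le0$, and we know this before evaluating $s(x)$. We arrange the weights so that this sign information is enough for fast convergence.

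**Atoms.** Fix $W\in C^2$ such that $W(x)\to\infty$ and $g(x)/W(x)\to0$ as $|x|\to\infty$, for every $g\in\mathcal G$. In the Hilbert space $E=\mathcal G\oplus\mathbb R$, put
$$
a_0=(0,1),\qquad a(x)=(\xi_x,-LW(x)).
$$
For $m=(g,\lambda)$ we then have
$$
\langle m,a(x)\rangle=L(g-\lambda W)(x). \tag{2}
$$

**Weights.** Given atoms $a_0,\dots,a_n$ in any Hilbert space, with span $E_n$, consider the convex program
$$
\min_{m,\;B\succ0}\ \tfrac12\|m\|^2+\tfrac12\operatorname{tr}(B^2-I)-\log\det B
\quad\text{subject to}\quad \|Ba_i\|\le\langle m,a_i\rangle,\ \ 0\le i\le n. \tag{3}
$$
Here $m\in E_n$ and $B$ is symmetric on $E_n$. We extend $B$ by the identity on $E_n^\perp$. The program depends only on the Gram matrix of the atoms.

If $0\notin\operatorname{conv}\{a_0,\dots,a_n\}$, it has a solution $(m_n,B_n)$ and Lagrange multipliers $y_i\ge0$, not all zero, with
$$
m_n=\sum_{i=0}^ny_ia_i \tag{4}
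$$
(see Appendix A). Otherwise we take $y$ to be the coefficients of a vanishing convex combination, set $m_n=0$, and stop. The resulting output is then used for all larger $N$.

**Local search.** Let $c_G\ge0$ satisfy
$$
\|\Delta_xG(x,\cdot)+v\cdot\nabla_xG(x,\cdot)\|_{\mathcal G}\ge c_G(1+|v|)\quad\text{for all }x,v\in\mathbb R^d.
$$
Put $\tau_n=c_G\lambda_{\min}(B_n)/3$.

> **Algorithm 1 (MMD-MP).** For $n=0,\dots,N-1$:
>
> 1. Solve (3) and write $m_n=(g_n,\lambda_n)$. Set $u_n=g_n-\lambda_nW$.
> 2. Find any $x_{n+1}$ with $|\nabla u_n(x_{n+1})|\le\tau_n$ and $\Delta u_n(x_{n+1})\le\tau_n$.
> 3. Evaluate $s(x_{n+1})$ and set $a_{n+1}=a(x_{n+1})$.
>
> Finally solve (3) for $n=N$ and return $w_i=y_i/\sum_{j\ge1}y_j$ for $i\ge1$. Use equal weights if the denominator vanishes.

The constraint for $a_0$ forces $\lambda_n>0$. Thus $u_n\to-\infty$ at infinity and has a maximum. Every local maximum is admissible in step 2, and this step makes no score evaluations.

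We use two designs, both of which have $c_G>0$:

- **(M$_\beta$)**, for $\beta>d/2$: $\;G(x,x')=e^{\langle x\rangle+\langle x'\rangle}M_{\beta+2}(x,x')$ and $W=e^{3\langle x\rangle}$.
- **(R)**: $\;G(x,x')=e^{-|x-x'|^2/2}$ and $W=e^{\langle x\rangle/\sqrt d}$.

Neither requires knowledge of $\Lambda$, $q$, $\alpha$ or $N$.

### 3.2 Theoretical guarantee

We begin with the weights. For a bounded set $\mathcal A$ in a Hilbert space, define
$$
\rho=\sup_{a\in\mathcal A}\|a\|,\qquad d_l=\inf_{\dim V\le l}\ \sup_{a\in\mathcal A}\operatorname{dist}(a,V).
$$
Let $\varepsilon_t(\mathcal A)$ be the infimum of the radii for which at most $e^t$ balls cover the absolutely convex hull of $\mathcal A$.

**Theorem 1 (Weights).** *Let $n\ge1$ and suppose that*
$$
\langle m_j,a_{j+1}\rangle\le\tfrac13\|B_ja_{j+1}\|\qquad(0\le j<n). \tag{5}
$$
*Let $U_i>0$ be any numbers with $a_i/U_i\in\mathcal A$, and put $e_n=\|m_n\|/\sum_iy_iU_i$. Then:*

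1. *$e_n\le15\rho/\sqrt n$, and $e_n\le15(d_l+\rho e^{-n/(50l)})/\sqrt n$ for every $l\ge1$.*
2. *If $d_l\le K(l+1)^{-\theta}$ for all $l\ge0$, with $\theta>0$, then $e_n\le C_\theta Kn^{-1/2-\theta}$.*
3. *$e_n\le30\,\varepsilon_{n/50}(\mathcal A)$.*

The maximum principle supplies (5). This gives Stein discrepancy bounds that use no smoothness of the score.

**Theorem 2 (Stein discrepancy).** *Suppose that $U:=b-LW\ge1$ for some constant $b$, and that $\mathcal A=\{a_0\}\cup\{a(x)/U(x):x\in\mathbb R^d\}$ is bounded. Take $U_0=1$ and $U_i=U(x_i)$. Algorithm 1 satisfies (5), and for $N\ge900\rho^2$,*
$$
\mathrm{KSD}(\hat p_N)\le2b\,e_N,\qquad\int U\,d\hat p_N\le2b. \tag{6}
$$
*In particular, $\mathrm{KSD}(\hat p_N)\le30b\rho\,e^{-N/(50(D+1))}$ if $\dim\mathcal G=D<\infty$.*

*Under (D), both designs satisfy these hypotheses with $U\ge W$. For $N\ge C$,*
$$
\mathrm{KSD}(\hat p_N)\le\begin{cases}CN^{-\beta/d}&\text{for design }(\mathrm M_\beta),\\ C\exp(-cN^{1/(2d+1)})&\text{for design (R)}.\end{cases} \tag{7}
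$$
*If $q=1$, design (R) also gives $\mathrm{KSD}(\hat p_N)\le C_\Lambda d^{3/2}N^{-1/2}$ for $N\ge C_\Lambda d^2$, where $C_\Lambda$ depends only on $\Lambda$.*

Our main result concerns the MMD of ordinary kernels, which is the quantity bounded in [1].

**Theorem 3 (Consistency).** *Assume (D). For every $N\ge1$ and every admissible choice in step 2, Algorithm 1 uses at most $N$ score evaluations and returns a probability measure $\hat p_N$ with the following properties.*

*(a) With design $(\mathrm M_\beta)$, if $(\mathrm S_\alpha)$ holds for some $\alpha>\beta$, then*
$$
\mathrm{MMD}_{M_\beta}(\hat p_N)\le CN^{-\beta/d}.
$$

*(b) With design $(\mathrm M_\beta)$, for every $\alpha\in(0,\beta)$ for which $(\mathrm S_\alpha)$ holds,*
$$
|Z_{f,p}-Z_{f,\hat p_N}|\le CN^{-\alpha/d}\|f\|_{\mathcal C^\alpha}\qquad(f\in\mathcal C^\alpha).
$$
*Hence $\mathrm{MMD}_k(\hat p_N)=O(N^{-\alpha/d})$ for every kernel whose RKHS embeds in $\mathcal C^\alpha$.*

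*(c) With design (R), if (A) holds, then*
$$
|Z_{f,p}-Z_{f,\hat p_N}|\le C\exp(-cN^{\omega}),\qquad\omega=\frac1{(4q+6)(2d+1)},
$$
*for all $f$ with $\|\partial^\gamma f\|_\infty\le\Lambda^{|\gamma|+1}\gamma!$ for every $\gamma$. In particular, the MMD of any RBF kernel obeys this bound, with constants depending also on the bandwidth.*

The exponents in (a) and (b) are optimal, and a smoothness condition on the score cannot be avoided.

**Theorem 4 (Lower bounds).**

*(a) Under (D), every rule with $N$ points and real weights has worst-case error at least $cN^{-\beta/d}$ on the unit ball of $H^\beta$, and at least $cN^{-\alpha/d}$ on the unit ball of $\mathcal C^\alpha$.*

*(b) Let $\alpha>0$, $q=1$, and let $\Lambda$ be large enough in terms of $d$ and $\alpha$. Let $f$ be bounded, continuous and nonconstant. Every deterministic algorithm that estimates $Z_{f,p}$ from $N$ adaptive score evaluations has error at least $c_fN^{-(\alpha+1)/d}$ for some $p$ satisfying (D) and $(\mathrm S_\alpha)$. Here $c_f>0$ does not depend on $N$ or the algorithm.*

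Thus, when $\alpha+1<d/2$, no deterministic method using $N$ scores attains either rate of [1] uniformly over this class. This remains true when $\mathcal H$ is spanned by the single function $f$.

Finally we return to the oracle setting, where no condition on $p$ is needed.

**Theorem 5 (With an oracle).** *Let $k$ be a measurable kernel on a space $X$ with $k(x,x)\le\kappa^2$, and let $p$ be any probability measure. Put $\phi(x)=(k(x,\cdot),\kappa)\in\mathcal H\oplus\mathbb R$. Suppose that $\mu_p$, its norm, and an oracle (1) with known $\delta$ for the kernel $k+\kappa^2$ are available. Then $N$ oracle calls, with weights obtained from (3) as in Appendix F, produce a probability measure with*
$$
\mathrm{MMD}_k(\hat p_N)\le\frac1\delta\min\Big\{\frac{60\kappa}{\sqrt N},\ 85\,\varepsilon_{N/50}(\phi(X))\Big\}.
$$
*If $\dim\mathcal H=D$, then also $\mathrm{MMD}_k(\hat p_N)\le60\kappa\delta^{-1}e^{-N/(50(D+1))}$.*

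The last exponent involves neither $R$ nor $\delta$, so it covers $R=0$. It exceeds the exponent of [1] whenever $\delta_{BQ}\delta^2R^2/r^2<1/(25(D+1))$.

### 3.3 Discussion

The local search does not need high precision. Appendix A shows that
$$
\frac{\tau_n}{\|m_n\|}\ge\frac{c_G\,e_n}{6\rho(n+1)}. \tag{8}
$$
The tolerance for the normalized function $u_n/\|m_n\|$ is therefore at least of the order of the current error divided by $n$.

The results have several limits. They concern Algorithm 1, not the unmodified MMD-FW. We assume that (3) is solved exactly, and this costs more than a linear solve, so the method is aimed at problems with expensive scores. The constants in Theorem 3 may grow rapidly with $d$; polynomial dependence on $d$ is proved only for the Stein discrepancy. We do not claim that $\omega$ or the exponent in Theorem 4(b) is sharp.

## 4 Related works

### Relation to MMD-FW

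The gradient step of [1] already uses scores only at existing particles, and we keep this feature. There it serves as a heuristic approximation to (1). The empirical weights of [1] are $K^{-1}\hat z$ with $\hat z=K\mathbf 1/n$, where $K$ is the Gram matrix, so they equal $1/n$. In our method the condition required of each step is checkable and always attainable, and no kernel mean is estimated.

### Relation to SVGD and SP

SP attains Stein discrepancy $O(\sqrt{\log N/N})$ through approximate global searches in which every trial point costs a score evaluation [3]. Banerjee et al. [9] prove a finite-particle rate of order $N^{-1/2}$ for SVGD, which evaluates $N$ scores per iteration. Stein kernel thinning [8] has a nearly $1/N$ rate in the number of output points, which is the Monte Carlo rate in the number of scores. Belhadji et al. [16] approach MMD minimization for unnormalized targets through mean shift dynamics.

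### Relation to Stein kernel interpolation

The closest result to Theorem 3(a) is that of Barp et al. [7]. On a compact manifold with $\log p\in C^{\beta+1}$, they bound the $H^\beta$ error of a signed rule by the $\beta$-th power of the fill distance of a given point set. We take from them the use of $L$ with a kernel two orders smoother than the integrand, combined with elliptic regularity. Our method selects its own points on an unbounded domain and returns a probability measure. Positivity is also what gives the adaptation to unknown smoothness in Theorem 3(b).

### Relation to kernel herding and Bayesian quadrature

Li and Siegel [5] proved entropy bounds for the orthogonal greedy algorithm, and Karvonen and Santin [6] developed them for kernel quadrature. Theorem 5 is an analogue with probability weights, and the volume comparison in Theorem 1(3) follows [5]. Positive-weight rules are studied in [13, 14, 15], with access to samples or integrals of the target.

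### Other related work

Program (3) has the objective and constraints of confidence-weighted learning [11], with all constraints retained. Its analysis adapts the method of inscribed ellipsoids [10] to a Gaussian reference measure. Choosing a point so that an inequality holds for every possible observation there resembles defensive forecasting [12]. Polynomial growth estimates for the Poisson equation go back to [17], and Theorem 4 uses Bakhvalov's classical bump construction [21]. We are not aware of an earlier use of the maximum principle to remove the oracle from a greedy posterior approximation.

## 5 Conclusions

A greedy particle method can attain the optimal Matérn MMD rate on $\mathbb R^d$ with probability weights, local optimization, and one score evaluation per particle. For analytic posteriors it converges faster than every power of $N$ in the RBF MMD. Open questions include the sharp analytic exponent and a cheaper update for the weights. The practical performance of the method remains to be tested.

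## Appendix A. Proof of Theorem 1

If the procedure has stopped, then $e_n=0$. So assume $0\notin\operatorname{conv}\{a_0,\dots,a_n\}$.

A separating vector together with a small $B$ is strictly feasible for (3). The objective is convex with compact sublevel sets. Hence a minimizer and multipliers exist, and strong duality holds. Stationarity in $m$ gives (4), and $m_n\ne0$ by feasibility.

With $S=B^2$, the objective is
$$
J(m,S)=\tfrac12\big(\|m\|^2+\operatorname{tr}(S-I)-\log\det S\big)\ \ge\ \tfrac12\|m\|^2.
$$
This is the Kullback–Leibler divergence of $\mathcal N(m,S)$ from $\mathcal N(0,I)$. Let $F_j$ be the optimal value for $a_0,\dots,a_j$. Posing that program on a larger finite-dimensional space does not change its value, because marginalizing to $E_j$ preserves the constraints and does not increase the divergence. A one-dimensional calculation gives $F_0=\frac12\log2$.

### Step 1: each atom increases the value by a constant

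Fix $j<n$ and work on $E_{j+1}$. Let $(m,S)$ and $(m',S')$ be the solutions at steps $j$ and $j+1$. Put
$$
B=S^{1/2},\quad Q=(B^{-1}S'B^{-1})^{1/2},\quad\bar m=\tfrac12(m+m'),\quad z=\tfrac12(m'-m).
$$
Then $S'=BQ^2B$. For $i\le j$ we have $\|Ba_i\|\le\langle m,a_i\rangle$ and $\|QBa_i\|\le\langle m',a_i\rangle$. Write $a=a_{j+1}$ and $r=\|QBa\|/\|Ba\|$.

*Case $r\le2/3$.* Let $S_1=B(\frac{I+Q}2)^2B$. By the triangle inequality, $(\bar m,S_1)$ satisfies the constraints for $i\le j$. Also $S_1\preceq(S+S')/2$. If $q_l$ are the eigenvalues of $Q$, it follows that
$$
F_j\le J(\bar m,S_1)\le\frac{F_j+F_{j+1}}2-\frac12\sum_l\log\frac{(1+q_l)^2}{4q_l}.
$$
Every summand is nonnegative, and the smallest $q_l$ is at most $2/3$. Hence $F_{j+1}-F_j\ge\log(25/24)$.

*Case $r>2/3$.* Let $P=BQB$ and $S_2=P+z\otimes z$. For $i\le j$, Cauchy–Schwarz gives
$$
\langle S_2a_i,a_i\rangle\le\langle m,a_i\rangle\langle m',a_i\rangle+\langle z,a_i\rangle^2=\langle\bar m,a_i\rangle^2,
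$$
so $(\bar m,S_2)$ satisfies these constraints. Moreover,
$$
P\preceq\tfrac12(S+S'),\qquad\det P=\sqrt{\det S\det S'},\qquad\|\bar m\|^2+\|z\|^2=\tfrac12(\|m\|^2+\|m'\|^2).
$$
Therefore
$$
F_j\le J(\bar m,S_2)\le\frac{F_j+F_{j+1}}2-\frac12\log\big(1+\langle P^{-1}z,z\rangle\big).
$$
By (5) and the new constraint, $2\langle z,a\rangle\ge(r-\frac13)\|Ba\|$. Since $\langle Pa,a\rangle\le r\|Ba\|^2$,
$$
\langle P^{-1}z,z\rangle\ge\frac{\langle z,a\rangle^2}{\langle Pa,a\rangle}\ge\frac{(r-1/3)^2}{4r}\ge\frac1{24}.
$$

In both cases $F_{j+1}-F_j\ge\log(25/24)\ge1/25$. Thus $F_n\ge(n+1)/25$.

### Step 2: duality

Write $\hat a_i=a_i/U_i$ and $A=\sum_iy_iU_i$. Suppose that $S_*\succ0$ on $E_n$ satisfies
$$
J(0,S_*)\le n/50,\qquad\langle S_*\hat a_i,\hat a_i\rangle\le t^2\quad(0\le i\le n). \tag{9}
$$
Evaluating the Lagrangian at $(0,S_*)$ gives $F_n\le n/50+At$, so $At\ge F_n/2$. Since $\|m_n\|\le\sqrt{2F_n}$,
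$$
e_n\le\frac{2\sqrt2\,t}{\sqrt{F_n}}\le\frac{10\sqrt2\,t}{\sqrt{n+1}}. \tag{10}
$$

Taking $S_*=I$ and $t=\rho$ gives the first bound of part 1.

For the second, let $\eta>d_l$ and take a subspace $V$ of dimension at most $l$ within distance $\eta$ of every $\hat a_i$. After projecting it, we may assume $V\subset E_n$. Let $S_*$ equal $e^{-n/(25l)}I$ on $V$ and $I$ on its complement. Then (9) holds with $t=\eta+\rho e^{-n/(50l)}$. Let $\eta\downarrow d_l$.

### Step 3: a determinant bound

For $\mathcal I\subset\{0,\dots,n\}$, let $K_{\mathcal I}$ be the Gram matrix of $(\hat a_i)_{i\in\mathcal I}$. We claim that (9) can be met with
$$
t=\max_{\mathcal I\ne\emptyset}\big(e^{-n/25}\det K_{\mathcal I}\big)^{1/(2|\mathcal I|)}. \tag{11}
$$
Let $\zeta\in[0,\infty)^{n+1}$ maximize
$$
\Psi(\zeta)=\log\det\Big(I+\sum_i\zeta_i\hat a_i\otimes\hat a_i\Big)-t^2\sum_i\zeta_i,
$$
and set $S_*=(I+\sum_i\zeta_i\hat a_i\otimes\hat a_i)^{-1}$. Optimality gives $\langle S_*\hat a_i,\hat a_i\rangle\le t^2$, with equality when $\zeta_i>0$. Hence $\operatorname{tr}(I-S_*)=t^2\sum_i\zeta_i$ and $J(0,S_*)=\Psi(\zeta)/2$.

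Expanding in principal minors,
$$
\det S_*^{-1}=\sum_{\mathcal I}\det K_{\mathcal I}\prod_{i\in\mathcal I}\zeta_i\le e^{n/25}\prod_i(1+t^2\zeta_i).
$$
Thus $\Psi(\zeta)\le n/25$, which proves the claim.

*Part 2.* Let $|\mathcal I|=j$, and let $\nu_1\ge\dots\ge\nu_j$ be the eigenvalues of $K_{\mathcal I}$. The Eckart–Young theorem gives $\sum_{i>l}\nu_i\le jd_l^2$. Taking $l=\lfloor i/2\rfloor$ yields $\nu_i\le K^2j(i/2)^{-1-2\theta}$. Since $j!\ge(j/e)^j$,
$$
(\det K_{\mathcal I})^{1/(2j)}\le K(2e)^{1/2+\theta}j^{-\theta}.
$$
As $j^{-\theta}e^{-n/(50j)}\le C_\theta n^{-\theta}$, the result follows from (10) and (11).

*Part 3.* The absolutely convex hull of $j$ independent atoms has volume $2^j\sqrt{\det K_{\mathcal I}}/j!$. For $\varepsilon>\varepsilon_{n/50}(\mathcal A)$, this is at most $e^{n/50}\varepsilon^j(2\pi e/j)^{j/2}$. Using $j!\le j^j$ and $j\le n+1$, we obtain $t\le\varepsilon\sqrt{\pi e(n+1)/2}$. Now (10) gives $e_n\le30\varepsilon$. ∎

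### Proof of (8)

Stationarity of the Lagrangian in $S$, multiplied on both sides by $B=B_n$, reads
$$
I-B^2=\sum_iy_i\frac{Ba_i\otimes Ba_i}{\|Ba_i\|}.
$$
Thus $B\preceq I$. Taking traces and using complementary slackness gives $\|m_n\|^2=\operatorname{tr}(I-B^2)\le n+1$.

For a unit eigenvector $v$ of $B$ with eigenvalue $\sigma$,
$$
1-\sigma\le1-\sigma^2\le\sum_iy_i|\langle Ba_i,v\rangle|\le\sigma\rho A.
$$
Since $A\le\sqrt{n+1}/e_n$ and $e_n\le\rho$, we get $\sigma\ge e_n/(2\rho\sqrt{n+1})$. This proves (8). ∎

## Appendix B. Proof of Theorem 2

### The general statement

At $x=x_{n+1}$, equation (2) and step 2 of the algorithm give
$$
\langle m_n,a(x)\rangle=\Delta u_n(x)+s(x)\cdot\nabla u_n(x)\le\tau_n(1+|s(x)|)\le\tfrac13\lambda_{\min}(B_n)\|\xi_x\|\le\tfrac13\|B_na(x)\|.
$$
This is (5). By Theorem 1, $e_N\le1/2$ when $N\ge900\rho^2$.

Let $A=y_0+\sum_{i\ge1}y_iU(x_i)$ and $Z=\sum_{i\ge1}y_i$. Since $-LW=U-b$, equation (4) becomes
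$$
m_N=\Big(\sum_{i\ge1}y_i\xi_{x_i},\ A-bZ\Big).
$$
Both components have norm at most $e_NA$. The second gives $Z\ge A/(2b)$. Hence $\mathrm{KSD}(\hat p_N)\le e_NA/Z\le2be_N$ and $\int U\,d\hat p_N\le A/Z\le2b$.

If $\dim\mathcal G=D$, apply Theorem 1(1) with $l=D+1$.

### The hypotheses for the two designs

For $W=e^{\theta\langle x\rangle}$, condition (D) gives
$$
LW\le\frac{\theta W}{\langle x\rangle}\Big(\theta\langle x\rangle+d+\Lambda-\frac{|x|^2}\Lambda\Big). \tag{12}
$$
The right side is at most $-W$ outside a ball. Thus $U=b-LW\ge W\ge1$ for a suitable $b\ge1$. The last coordinate of $a(x)/U(x)$ is $1-b/U(x)$, which has absolute value at most $b$.

For $(\mathrm M_\beta)$ we have $\|g\|_{\mathcal G}=\|e^{-\langle\cdot\rangle}g\|_{H^{\beta+2}}$. Sobolev embedding gives $g=O(e^{\langle x\rangle})$ and $\|\xi_x\|\le C\langle x\rangle^qe^{\langle x\rangle}$. To see that $c_G>0$, test against
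$$
x'\mapsto\chi(x'-x)\Big(\frac{|x'-x|^2}{2d}+\frac v{|v|}\cdot(x'-x)\Big),
$$
where $\chi$ is a fixed smooth cutoff equal to one near zero, and the linear term is omitted if $v=0$. These functions have uniformly bounded $\mathcal G$-norm, and $\Delta+v\cdot\nabla$ gives them the value $1+|v|$ at $x$.

For (R), the functions in $\mathcal G$ are bounded and
$$
\|\Delta_xG(x,\cdot)+v\cdot\nabla_xG(x,\cdot)\|^2=d(d+2)+|v|^2.
$$
So in both designs $c_G>0$, $g=o(W)$ and $\rho\le C$.

For (R) with $q=1$, (12) shows that $LW\le-W$ when $\langle x\rangle\ge C_\Lambda\sqrt d$. Elsewhere $LW+W\le C_\Lambda\sqrt d$. We may therefore take $b\le C_\Lambda\sqrt d$, and
$$
\rho\le b+\sup_x(d+1+\Lambda\langle x\rangle)e^{-\langle x\rangle/\sqrt d}\le C_\Lambda d.
$$
The last assertion of the theorem follows from $\mathrm{KSD}\le30b\rho/\sqrt N$.

It remains to bound the widths of $\mathcal A$. The last coordinate costs one dimension, so it suffices to approximate the functionals $g\mapsto Lg(x)/U(x)$.

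### Widths for $(\mathrm M_\beta)$

Put $\vartheta=\beta-d/2$. Write $g=e^{\langle\cdot\rangle}h$ with $\|h\|_{H^{\beta+2}}\le1$. Then
$$
\frac{Lg(x)}{U(x)}=\sum_{|\gamma|\le2}c_\gamma(x)\partial^\gamma h(x),\qquad|c_\gamma(x)|\le Ce^{-|x|}.
$$
For $0<\ell\le1$, let $h_\ell$ be the part of $h$ with frequencies of modulus at most $1/\ell$. Fix an integer $k_0>\beta+2$. Cauchy–Schwarz in frequency space gives
$$
\|\partial^\gamma(h-h_\ell)\|_\infty\le C\ell^\vartheta\quad(|\gamma|\le2),\qquad\|\partial^\gamma h_\ell\|_\infty\le C\ell^{\vartheta+2-k_0}\quad(|\gamma|=k_0).
$$
Consider a cube of side $\ell$ and centre $x_*$. By Taylor's theorem, for $x$ in this cube and $|\gamma|\le2$, the functional $h\mapsto\partial^\gamma h(x)$ is within $C\ell^\vartheta$ of the span of the functionals $h\mapsto\partial^\eta h_\ell(x_*)$, $|\eta|<k_0$. This span has bounded dimension.

Given $T\ge1$ and $z\in\mathbb Z^d$, let $j_z=\lfloor Te^{-|z|/\vartheta}\rfloor$. If $j_z\ge1$, split the unit cube centred at $z$ into $j_z^d$ equal cubes and use the approximation above. The error is at most $Ce^{-|z|}j_z^{-\vartheta}\le CT^{-\vartheta}$. If $j_z=0$, approximate by zero, with error $Ce^{-|z|}\le CT^{-\vartheta}$.

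The total dimension is at most $C\sum_zj_z^d\le CT^d$. Hence $d_l\le C(l+1)^{-\vartheta/d}$, and Theorem 1(2) gives $e_N\le CN^{-\beta/d}$.

### Widths for (R)

The Gaussian moment formula gives
$$
\|\partial^\gamma g\|_\infty\le(2^{|\gamma|}\gamma!)^{1/2}\|g\|_{\mathcal G}. \tag{13}
$$
Let $T\ge1$ be an integer. For $|x|>T$, we have $\|\xi_x\|/U(x)\le Ce^{-cT}$.

For $|x|\le T$, expand the first and second derivatives of $g$ to degree $T-1$ about a nearest point of $\mathbb Z^d$. Since $\gamma!\ge T!/d^T$ when $|\gamma|=T$, (13) bounds the remainders by
$$
C(T+2)^{d+1}(d^T/T!)^{1/2}\|g\|_{\mathcal G}\le Ce^{-T}\|g\|_{\mathcal G}.
$$
These expansions use at most $CT^{2d}$ functionals, and $(1+|s|)/U$ is bounded. So $d_l\le Ce^{-cT}$ for some $l\le CT^{2d}$. Theorem 1(1) with $T=\lfloor N^{1/(2d+1)}\rfloor$ gives $e_N\le Ce^{-cT}$. This proves (7). ∎

## Appendix C. The Poisson equation

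We use three groups of standard results.

**Poincaré inequality** [18, Theorem 1.4]. Suppose $V\ge1$ and $LV\le-\theta V+b'\mathbf 1_{\{|x|\le R\}}$ with $\theta>0$. Then $p$ has Poincaré constant at most $(1+b'\kappa_R)/\theta$, where $\kappa_R$ is the Poincaré constant of its restriction to the ball.

**Interior estimates** [19, Chapters 8 and 9]. A weak solution of $Lv=h$, with $s$ and $h$ locally bounded, lies in $W^{2,r}_{\rm loc}$ for all $r<\infty$. Its $C^1$ norm on a ball is bounded by its $L^2$ norm and $\sup|h|$ on a larger concentric ball. The constant depends only on $d$, the radii and a bound for $s$ there. Rescaling a ball of radius $\langle x\rangle^{-q}$ gives, under (D),
$$
|\nabla v(x)|\le C\langle x\rangle^q\sup_{|x'-x|\le1}\big(|v(x')|+|Lv(x')|\big). \tag{14}
$$

**Function spaces** [20, Sections 2.3.8 and 2.8]. For $X^t=\mathcal C^t$ or $H^t$, the map $1-\Delta:X^{t+2}\to X^t$ is an isomorphism. Multiplication by a $\mathcal C^\alpha$ function is bounded on $\mathcal C^t$ for $0<t\le\alpha$, and on $H^t$ for $0\le t<\alpha$.

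**Lemma 6.** *Assume (D). For bounded continuous $f$, put $\bar f=f-Z_{f,p}$. There is a solution of $Lu=\bar f$ with*
$$
|u|\le C\|f\|_\infty\langle x\rangle^2,\qquad|\nabla u|\le C\|f\|_\infty\langle x\rangle^{q+2}.
$$
*Assume also $(\mathrm S_\alpha)$, and let $X^\sigma$ be either $\mathcal C^\alpha$ or $H^\beta$ with $d/2<\beta<\alpha$. Then, for some $0\le r\le C$,*
$$
\|\langle x\rangle^{-r}u\|_{X^{\sigma+2}}\le C\|f\|_{X^\sigma}.
$$
*For $f\in X^\sigma$, the solution is $C^2$ and the equation holds everywhere.*

*Proof.* Normalize $\|f\|_\infty\le1$. Integrating (D) along rays gives $p(x)\le Cp(0)e^{-c|x|^2}$. Together with the bound on $|s|$, this bounds $p$ above and below on each fixed ball, by constants depending only on the parameters and the radius.

Next, $L\langle x\rangle^2=2d+2x\cdot s$. So for some $R\le C$,
$$
L\langle x\rangle^2\le-\langle x\rangle^2/\Lambda\le-2\qquad(|x|\ge R).
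$$
Thus $p$ has Poincaré constant at most $C$. The Lax–Milgram theorem provides a mean-zero $u\in H^1(p)$ with $\|u\|_{L^2(p)}\le C$ and
$$
\int\nabla u\cdot\nabla v\,dp=-\int\bar fv\,dp\qquad(v\in H^1(p)).
$$
The interior estimates give $|u|\le C_1$ on $\{|x|\le R\}$, with $1\le C_1\le C$.

The function $v=(u-C_1\langle x\rangle^2)_+$ belongs to $H^1(p)$ and vanishes on that ball. Hence
$$
\int|\nabla v|^2dp=-\int v\,\big(\bar f-C_1L\langle x\rangle^2\big)\,dp\le0,
$$
so $v=0$. The same argument applies to $-u$. The gradient bound follows from (14).

For the second assertion, normalize $\|f\|_{X^\sigma}\le1$. Write $v\in X^t_{\rm pol}$ if $\|\langle x\rangle^{-r}v\|_{X^t}\le C$ for some $0\le r\le C$. With $\psi=\langle x\rangle^{-r}$,
$$
(1-\Delta)(\psi u)=\psi\,(u-\bar f+s\cdot\nabla u)-2\nabla\psi\cdot\nabla u-u\Delta\psi. \tag{15}
$$
For large $r$, the right side is bounded in $L^2\cap L^\infty\subset X^0$. So $u\in X^2_{\rm pol}$.

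Now suppose $u\in X^{t+1}_{\rm pol}$ with $0<t\le\sigma$. Then $u$, $\nabla u$ and $\bar f$ belong to $X^t_{\rm pol}$. By $(\mathrm S_\alpha)$ and the multiplier property, so does $s\cdot\nabla u$. After increasing $r$, (15) gives $u\in X^{t+2}_{\rm pol}$. Apply this with $t=\min(j,\sigma)$ for $j=1,\dots,\lceil\sigma\rceil$.

Finally, $X^{\sigma+2}\subset C^2$. Both sides of the equation are therefore continuous and agree everywhere. ∎

## Appendix D. Proof of Theorem 3

The test functions are uniformly bounded and $\hat p_N$ is a probability measure, so it suffices to treat $N\ge C$. By Theorem 2, $\int W\,d\hat p_N\le C$. In particular, every fixed polynomial moment of $\hat p_N$ is bounded.

Let $u$ be given by Lemma 6. For every $g\in\mathcal G$,
$$
|Z_{f,p}-Z_{f,\hat p_N}|=\Big|\int Lu\,d\hat p_N\Big|\le\|g\|_{\mathcal G}\,\mathrm{KSD}(\hat p_N)+\int|L(u-g)|\,d\hat p_N. \tag{16}
$$

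### Part (a)

The function $\varphi=e^{-\langle x\rangle}\langle x\rangle^r$ is a Schwartz function. Lemma 6 gives
$$
\|u\|_{\mathcal G}=\|\varphi\,\langle x\rangle^{-r}u\|_{H^{\beta+2}}\le C\|f\|_{H^\beta}.
$$
Take $g=u$ in (16) and use (7).

### Part (b)

Let $\|f\|_{\mathcal C^\alpha}\le1$. By Lemma 6, the Littlewood–Paley decomposition $\langle x\rangle^{-r}u=\sum_{j\ge0}v_j$ satisfies
$$
\|\partial^\gamma v_j\|_\infty\le C_\gamma2^{j(|\gamma|-\alpha-2)}.
$$
The Leibniz rule gives $\|\varphi v_j\|_{H^t}\le C_t2^{j(t-\alpha-2)}$ for integers $t\ge0$. Interpolation extends this to real $t\ge0$.

Put $g=\langle x\rangle^r\sum_{j\le j_0}v_j$. Since $0<\alpha<\beta$, summing geometric series gives
$$
\|g\|_{\mathcal G}\le C2^{j_0(\beta-\alpha)},\qquad|L(u-g)|\le C2^{-j_0\alpha}\langle x\rangle^{r+q}.
$$
So (16) is at most $C(2^{j_0(\beta-\alpha)}N^{-\beta/d}+2^{-j_0\alpha})$. Choose $2^{j_0}$ within a factor two of $N^{1/d}$.

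### Part (c)

Here $u$ is smooth by interior regularity. Let $T\ge C$ be an integer and put $Y=T^{2q+3}$.

*Derivative bounds.* For $0\le j\le T$, define
$$
D_j=\max_{|\gamma|\le j}\ \sup_{|x|\le3T-j}|\partial^\gamma u(x)|.
$$
For $|\gamma|=j<T$,
$$
L\partial^\gamma u=\partial^\gamma\bar f-\sum_{0\ne\eta\le\gamma}\binom\gamma\eta\,\partial^\eta s\cdot\nabla\partial^{\gamma-\eta}u.
$$
Also $\sum_{|\eta|=i}\binom\gamma\eta\eta!\le\binom ji\,i!\le T^i$. Condition (A) and (14) therefore give
$$
D_{j+1}\le CT^{2q}\Big(D_j+(\Lambda T)^j+\sum_{i=1}^j(\Lambda T)^iD_{j+1-i}\Big).
$$
We have $D_0\le CT^2\le Y$ and $\Lambda T\le Y/2$. If $D_i\le Y^{i+1}$ for all $i\le j$, the right side is at most $CT^{2q}(2+2\Lambda T)Y^{j+1}\le Y^{j+2}$. Hence $D_j\le Y^{j+1}$ for all $j\le T$.

*Spatial cutoff.* Let $\chi$ be the indicator of $\{|x|\le3T/2\}$ convolved with $T$ copies of a fixed smooth probability density supported in $\{|x|\le1/2\}$. Then $\chi=1$ for $|x|\le T$ and $\chi=0$ for $|x|\ge2T$. Placing each derivative on a different copy gives $\|\partial^\gamma\chi\|_\infty\le C^{|\gamma|}$ for $|\gamma|\le T$.

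Thus $v=\chi u$ satisfies $\|\partial^\gamma v\|_\infty\le Y(2Y)^{|\gamma|}$ for $|\gamma|\le T$. Its Fourier transform obeys
$$
|\hat v(\zeta)|\le CT^dY\,(2Y/|\zeta|_\infty)^T.
$$

*Frequency cutoff.* Define $g$ by $\hat g=\hat v\,\mathbf 1_{\{|\zeta|_\infty\le8Y\}}$. Then
$$
\|v-g\|_{C^2}\le CT^dY^{d+3}4^{-T}\le Ce^{-T},\qquad\|g\|_{\mathcal G}^2=c_d\int|\hat g|^2e^{|\zeta|^2/2}d\zeta\le e^{CY^2}.
$$
The function $L(u-v)=\bar f-Lv$ vanishes for $|x|<T$ and is bounded everywhere by $CT^qY^3$. The moment bound gives $\hat p_N(|x|\ge T)\le Ce^{-T/\sqrt d}$.

By (7) and (16), we obtain
$$
|Z_{f,p}-Z_{f,\hat p_N}|\le C\exp\big(CT^{4q+6}-cN^{1/(2d+1)}\big)+Ce^{-cT}.
$$
Take $T=\lfloor c'N^\omega\rfloor$ with $c'$ sufficiently small.

By (13) and rescaling, the unit ball of any RBF kernel satisfies the assumed derivative bounds once $\Lambda$ is enlarged. ∎

## Appendix E. Proof of Theorem 4

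Fix a cube and any $N$ points. Divide the cube into $j^d$ equal cells, where $j=\lceil(2N)^{1/d}\rceil$. At least half the cells contain none of the points in their interiors. Place a rescaled copy of a fixed nonnegative smooth bump in the interior of each such cell, and let $\Phi$ be their sum.

Then $\Phi$ and $\nabla\Phi$ vanish at all $N$ points, and $\int\Phi\,dx\ge c$. Also
$$
\|\Phi\|_{H^t}+\|\Phi\|_{\mathcal C^t}\le C_tj^t\qquad(t>0),
$$
by differentiation and interpolation. The constants may depend on the cube.

**(a)** Use the unit cube, on which $p\ge c$. The rule assigns zero to $\Phi$, whereas $Z_{\Phi,p}\ge c$. Divide by the relevant norm.

**(b)** Let $p_0=\mathcal N(0,I)$. Choose a cube on which $f-Z_{f,p_0}$ is bounded below by a positive constant. Construct $\Phi$ from the points queried by the algorithm on input $p_0$.

Put $\psi=\epsilon j^{-\alpha-1}\Phi$. Here $\epsilon>0$ is independent of $N$ and small enough that $\|\psi\|_\infty$, $\|\nabla\psi\|_\infty$ and $\|\nabla\psi\|_{\mathcal C^\alpha}$ are at most one. Both $p_0$ and $p_1\propto p_0e^\psi$ then satisfy (D) and $(\mathrm S_\alpha)$.

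Their scores agree at every query, so the algorithm gives the same answer for both. However,
$$
Z_{f,p_1}-Z_{f,p_0}=\frac{\int(f-Z_{f,p_0})(e^\psi-1)\,dp_0}{\int e^\psi\,dp_0}\ge c_fj^{-\alpha-1}.
$$
One of the two errors is at least half this difference. ∎

## Appendix F. Proof of Theorem 5

Put $\tilde\mu=(\mu_p,\kappa)$ and apply (3) to the atoms
$$
a_0=\delta\tilde\mu,\qquad a_i=\delta\tilde\mu-\phi(x_i).
$$
With $A=\sum_{i\ge0}y_i$ and $\tilde w_i=y_i/(\delta A)$, equation (4) gives
$$
m_n=\delta A\,r_n,\qquad r_n=\tilde\mu-\sum_{i=1}^n\tilde w_i\phi(x_i).
$$
The function $r_n(x)=\langle r_n,\phi(x)\rangle$ is the residual for the kernel $k+\kappa^2$. Choose $x_{n+1}$ by (1). The constraint for $a_0$ gives
$$
\sup_xr_n(x)\ge\int r_n\,dp=\langle r_n,\tilde\mu\rangle>0.
$$
Consequently
$$
\langle m_n,a_{n+1}\rangle=\delta A\big(\delta\langle r_n,\tilde\mu\rangle-r_n(x_{n+1})\big)\le0.
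$$
So Theorem 1 applies with $U_i=1$, and $\|r_N\|=e_N/\delta$.

Normalize $\tilde w$ to a probability vector, choosing any probability vector if $\tilde w=0$. Then
$$
\mathrm{MMD}_k(\hat p_N)\le\Big\|\mu_p-\sum_i\tilde w_ik(x_i,\cdot)\Big\|+\kappa\Big|1-\sum_i\tilde w_i\Big|\le\sqrt2\,\|r_N\|=\frac{\sqrt2\,e_N}\delta.
$$
All atoms lie in twice the closed absolutely convex hull of $\phi(X)$. For this set, $\rho\le2\sqrt2\kappa$ and $\varepsilon_t=2\varepsilon_t(\phi(X))$. If $\dim\mathcal H=D$, then $d_{D+1}=0$. The three bounds now follow from parts 1 and 3 of Theorem 1. ∎
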